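# A Short Proof that Corrected Importance Sampling p-values are Valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison (2012) showed that importance sampling p-values, normalized or not, become valid once the observation is counted with its own importance weight. This note proves both of his theorems together, under their original hypotheses, from one identity and one inequality. The proof has no lemmas. It uses no conditioning, auxiliary randomness, sorting or quantiles, and ties need no separate treatment. The same argument bounds the cost of reporting the smaller of the two p-values, and it gives valid p-values for adaptive importance sampling.

**Contents.** 1 Introduction · 2 Main results · 3 Practical considerations · 4 Application · 5 Discussion · A Proofs

## 1 Introduction

A p-value that cannot be computed exactly is often estimated by importance sampling. The usual estimates are consistent, but with a finite Monte Carlo sample they can reject a true null hypothesis far too often. Harrison (2012) found a remedy that works for every sample size and every proposal distribution that dominates the null.

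Suppose that the data $X$ have null distribution $P$ and that large values of a statistic $t$ count against the null. Draw $Y_1,\dots,Y_n$ independently from a proposal $Q$, and let $w=dP/dQ$. The corrected p-values are

$$
\widehat p_*=\frac{w(X)+\sum_{i=1}^n w(Y_i)\mathbf 1\{t(Y_i)\ge t(X)\}}{n+1},
\qquad
\widetilde p_*=\frac{w(X)+\sum_{i=1}^n w(Y_i)\mathbf 1\{t(Y_i)\ge t(X)\}}{w(X)+\sum_{i=1}^n w(Y_i)} .
$$

Harrison's two theorems say that each is *valid*: under the null, it is at most $\alpha$ with probability at most $\alpha$.

The proof given here starts from the fact that both tests compare the same numerator with a cutoff. The observation can be written in any of the $n+1$ positions of the list without changing the outcome, which gives $n+1$ integrals for the same rejection probability. Their sum is the integral of the total weight of the entries that would be rejected. All of that weight appears in the numerator of the least extreme rejected entry, so it does not exceed the cutoff.

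## 2 Main results

We work in Harrison's full generality, where the sample space is arbitrary and the statistic may depend symmetrically on the pooled sample.

Let $P\ll Q$ be probability measures on a measurable space $(S,\mathcal S)$, and fix a nonnegative version $w$ of $dP/dQ$. We may take $w$ finite, since $\{w=\infty\}$ is null for both measures. Fix $n\ge0$. Let $X\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent, and put $\boldsymbol Z=(X,Y_1,\dots,Y_n)$.

Call a function of a list $\boldsymbol z=(z_0,\dots,z_n)$ *symmetric* if reordering the list does not change its value. Let $t:S\times S^{n+1}\to[-\infty,\infty]$ be symmetric in its second argument. All functions are assumed measurable. Define

$$
N_k(\boldsymbol z)=\sum_{i=0}^n w(z_i)\,\mathbf 1\{t(z_i,\boldsymbol z)\ge t(z_k,\boldsymbol z)\},
\qquad
W(\boldsymbol z)=\sum_{i=0}^n w(z_i).
$$

Thus $N_k$ is the numerator that would be used if $z_k$ were the observation. The corrected p-values are $\widehat p_*=N_0/(n+1)$ and $\widetilde p_*=N_0/W$, with $0/0=0$.

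**Theorem 1.** *For every symmetric $c:S^{n+1}\to[0,\infty)$,*

$$
\Pr\bigl(N_0(\boldsymbol Z)\le c(\boldsymbol Z)\bigr)\le\frac1{n+1}\int c\,dQ^{n+1}. \tag{1}
$$

*In particular, for every $\alpha\in[0,1]$,*

$$
\Pr\bigl(\widehat p_*(\boldsymbol Z)\le\alpha\bigr)\le\alpha
\qquad\text{and}\qquad
\Pr\bigl(\widetilde p_*(\boldsymbol Z)\le\alpha\bigr)\le\alpha. \tag{2}
$$

The inequalities in (2) are Theorems 1 and 2 of Harrison (2012). Ties, zero weights, weights of infinite variance and $n=0$ are all allowed. Appendix A.1 contains the entire proof.

Harrison's proof, in its arXiv version, uses four lemmas. The first is a deterministic inequality proved by sorting, which later authors have quoted as a tool (Ramdas et al., 2023). The second is an averaging identity involving an extra draw from $Q$. These two settle $\widehat p_*$. For $\widetilde p_*$ he shuffles the list at random, computes the density of the original list with respect to the shuffled one, and proves a second averaging identity. The proof here descends from his argument for $\widehat p_*$. The idea of summing over positions is his, and our pointwise bound is his deterministic inequality with a one-sentence proof.

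Validity of $\widetilde p_*$ also underlies weighted conformal prediction. The standard proof there finds the conditional distribution of the observation given the unordered list, and then applies a fact about quantiles or exact p-values (Tibshirani et al., 2019, Lemma 3; Angelopoulos et al., 2024, Chapter 7; Barber & Tibshirani, 2025). That argument does not by itself cover $\widehat p_*$, which need not be conditionally valid. On a list with $W\le\alpha(n+1)$, it rejects whichever entry is the observation.

The closest recent arguments work directly with the joint density. Meghrazi and Li (2026, Appendix A.2) bound the mean of a weighted conformal e-value by averaging over positions under an exchangeable law and using $\int W\,dQ^{n+1}=n+1$. The same device handles the denominator of $\widetilde p_*$ here. Pournaderi (2026, Theorem 3.1) reports a proof of weighted split conformal coverage that needs only the joint density. That result corresponds to $\widetilde p_*$ with a fixed statistic. I have not compared his proof with this one in detail, and in that case the two may be close.

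## 3 Practical considerations

An investigator who can compute both p-values may wish to report the smaller. Used separately, the bounds in (2) charge a factor of two for this. Inequality (1) often charges much less.

The event $\min\{\widehat p_*,\widetilde p_*\}\le\alpha$ is the event $N_0\le\alpha\max\{n+1,W\}$. Under $Q^{n+1}$, the average weight $\overline W=W/(n+1)$ has mean one and variance $\sigma^2/(n+1)$, where $\sigma^2=\operatorname{Var}w(Y_1)$. By (1) and the Cauchy–Schwarz inequality,

$$
\Pr\bigl(\min\{\widehat p_*,\widetilde p_*\}\le\alpha\bigr)
\le\alpha\int\max\{1,\overline W\}\,dQ^{n+1}
=\alpha\Bigl(1+\tfrac12\int|\overline W-1|\,dQ^{n+1}\Bigr)
\le\alpha\Bigl(1+\frac{\sigma}{2\sqrt{n+1}}\Bigr).
$$

For example, if $\sigma\le2$ and $n=9999$, then $1.01\min\{\widehat p_*,\widetilde p_*\}$ is a valid p-value. The guarantee needs a true upper bound on $\sigma$, not an estimate from the sample.

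## 4 Application: adaptive importance sampling

Harrison closes by asking how far his correction extends beyond classical importance sampling. The proof of Theorem 1 applies to samplers that tune each proposal using the earlier draws, although their output is not exchangeable.

For $k=0,\dots,n$, let $Q_k(\cdot\mid z_0,\dots,z_{k-1})$ be a probability kernel. Suppose that $w_k(\boldsymbol z)=w_k(z_0,\dots,z_k)\in[0,\infty)$ is, as a function of $z_k$, a density of $P$ with respect to that kernel. Let $t_0,\dots,t_n:S^{n+1}\to[-\infty,\infty]$ be any statistics, with no symmetry required. All of these are specified in advance. In this section, put

$$
N_k=\sum_{i=0}^n w_i\,\mathbf 1\{t_i\ge t_k\},\qquad W=\sum_{i=0}^n w_i .
$$

Choose $J$ uniformly from $\{0,\dots,n\}$, independently of $X\sim P$, and generate $\boldsymbol V=(V_0,\dots,V_n)$ in order. At step $J$, set $V_J=X$. At every other step $k$, draw $V_k$ from $Q_k(\cdot\mid V_0,\dots,V_{k-1})$ using fresh randomness. The proposals after step $J$ therefore adapt to the observation as they would to any other draw.

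**Theorem 2.** *Both $N_J(\boldsymbol V)/(n+1)$ and $N_J(\boldsymbol V)/W(\boldsymbol V)$ are valid p-values.*

Placing the data at a random position in a simulation is the idea behind the serial test of Besag and Clifford (1989). A similar joint distribution for an index and a run of a sampler underlies particle Markov chain Monte Carlo (Andrieu et al., 2010).

## 5 Discussion

The simplification is largest for $\widetilde p_*$, which needs no argument beyond a choice of cutoff. One could also assemble a proof from the best parts of the work cited in Section 2. It would adjoin a draw and change measure, move the weight to each position by exchangeability, invoke a sorting or quantile lemma, and integrate the total weight. The gain over that composite is smaller, and it involves no new principle. Its first two steps become a single change of measure, and its lemma becomes the choice of a least element.

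The two remaining steps each use a hypothesis that no proof can do without. The first uses the symmetry of $t$. Without it, take $P=Q$ uniform on $[0,1]$ and $t(a,\boldsymbol z)=\mathbf 1\{a=z_0\}$. Both p-values then equal $1/(n+1)$ almost surely.

The second uses the fact that entries are compared by a transitive relation. Without it, take $P=Q$ uniform on a circle, and count an entry whenever it lies in the half circle running clockwise from the observation. Both p-values then tend to $1/2$ as $n\to\infty$, so the test at level $0.6$ rejects with probability tending to one.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write the observation in position $k$, forming the list $(Y_1,\dots,Y_k,X,Y_{k+1},\dots,Y_n)$. This list has density $w(z_k)$ with respect to $Q^{n+1}$. By the symmetry of $t$ and $c$, it satisfies $N_k\le c$ exactly when $N_0(\boldsymbol Z)\le c(\boldsymbol Z)$. Adding over $k=0,\dots,n$ gives

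$$
(n+1)\Pr\bigl(N_0(\boldsymbol Z)\le c(\boldsymbol Z)\bigr)
=\int\sum_{k:\,N_k(\boldsymbol z)\le c(\boldsymbol z)}w(z_k)\;Q^{n+1}(d\boldsymbol z).
$$

If the sum is not empty and $m$ is an index in it with the least value of $t(z_m,\boldsymbol z)$, then every term of the sum occurs in $N_m(\boldsymbol z)$, and $N_m(\boldsymbol z)\le c(\boldsymbol z)$. So the integrand is at most $c(\boldsymbol z)$, which proves (1).

The two events in (2) are $\{N_0\le c\}$ for $c=\alpha(n+1)$ and for $c=\alpha W$, including when $W=0$. Both cutoffs have integral $\alpha(n+1)$, because $\int w\,dQ=1$. ∎

### A.2 Proof of Theorem 2

Let $\mu(d\boldsymbol z)=\prod_{k=0}^nQ_k(dz_k\mid z_0,\dots,z_{k-1})$ be the distribution of a run with nothing inserted. Given $J=k$, the distribution of $\boldsymbol V$ is the same product with its $k$th factor replaced by $P(dz_k)$, so it has density $w_k$ with respect to $\mu$. In particular, $\int W\,d\mu=n+1$. For any $c:S^{n+1}\to[0,\infty)$,

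$$
(n+1)\Pr\bigl(N_J(\boldsymbol V)\le c(\boldsymbol V)\bigr)
=\int\sum_{k:\,N_k\le c}w_k\,d\mu\le\int c\,d\mu ,
$$

since a nonempty sum is at most $N_m\le c$, where $m$ is an index in it with the least $t_m$. Take $c=\alpha(n+1)$ and $c=\alpha W$. ∎
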